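# METHOD OF «CLEFT-OVERSTEP» FOR LIPSCHITZ CONVEX FUNCTIONS: ITERATION BOUNDS POLYLOGARITHMIC IN THE SMOOTHNESS CONSTANT

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The problem studied here is

$$\text{minimize } J(u),\qquad u\in E^n,$$

where the gradient $J'$ has Lipschitz constant $L$ and has norm at most $G$ on the initial level set. When $G$ is fixed and $L$ is large, the graph of $J$ may contain clefts (ravines) with almost sharp bottoms. Steepest descent with exact line search can then need a number of iterations proportional to $L$.

Manh and Tri [1] proposed to step over the bottom of the cleft while still decreasing $J$. Their iteration bound is again proportional to $L$. Yet in their last experiment, on a nonsmooth function, their method went on where steepest descent stalled. This suggests that overstepping can weaken the dependence on $L$. We show that it replaces $L$ by a power of $\ln L$, and we find that power asymptotically.

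Let $J$ be convex, let its initial level set lie within distance $R$ of a minimum point, and put $\Theta=(GR/\varepsilon)^2\ge1$. Keep $G,R,\varepsilon$ fixed and let $L$ grow.

* With a step rule that uses none of these constants, monotone steepest descent reaches accuracy $\varepsilon$ in $O\big((\ln L)^{\min\{n,\lfloor\Theta\rfloor\}-1}\big)$ iterations, with a constant independent of $n$. The same holds for restarted conjugate gradient directions with nonnegative coefficients, with a constant depending on the restart period (Theorem 2). Theorem 1 is the corresponding result on approximate critical points of weakly convex functions.
* In high dimension, every monotone gradient method whose steps are at least a fixed fraction of the exact line-search step needs, in the worst case, at least of the order of $(\ln L)^{(1-o(1))\Theta}$ iterations. Here $o(1)\to0$ as $\Theta\to\infty$. This holds even if the steps are chosen with full knowledge of $J$ (Theorem 3).

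The closest earlier work is that of Asl and Overton [3]. On one family of nonsmooth functions they showed that Armijo–Wolfe steps jam unless the Armijo constant is small, and that for a small constant suitable long steps make the oscillation across the cleft grow. Jamming of the exact line search goes back to Wolfe [2]. Our step rule is of a type introduced by De Leone, Gaudioso and Grippo [4]. Its equality form was used with random or dense directions for nonsmooth functions in [5].

Nonmonotone step schedules give gradient descent a bound of order $L^{0.787}$ [6]. This exponent is optimal for predetermined steps [7] but not for adaptive ones [8]. These bounds do not involve $G$, and no dimension-free bound of that kind can be of smaller order than $\sqrt L$ [9]. We know of no earlier bound growing more slowly than every power of $L$ for a descent method that moves along the antigradient.

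Outside this class one can do better. The subgradient method, which is not monotone, needs $O(\Theta)$ steps [9], and methods that average many gradients have oracle complexity logarithmic in $L$ [11]. Our results measure what is possible when both descent and the gradient direction are kept.

## 1. THE ALGORITHM

Put $M(u^0)=\{u: J(u)\le J(u^0)\}$ and $J^*=\inf J$. We assume:

**(A)** $J$ is differentiable, $J'$ is $L$-Lipschitz on $E^n$, $\|J'\|\le G$ on $M(u^0)$, $J(u^0)-J^*\le\Delta<\infty$, and $J+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.

Write $g^k=J'(u^k)$. The process stops if $g^k=0$. Otherwise

$$u^{k+1}=u^k+\alpha_kS^k,\qquad \alpha_k>0,\tag{1}$$

$$S^k=-g^k+\beta_kS^{k-1},\qquad \beta_k\ge0,\qquad \langle g^k,S^k\rangle<0.\tag{2}$$

An index with $\beta_k=0$ is called a *restart*. We require that $0$ be a restart and that any $p$ consecutive indices contain one.

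The case $p=1$ is steepest descent. The perpendicular direction of [1] has $\beta_k=\langle y,g^k\rangle/\langle y,S^{k-1}\rangle$ with $y=S^{k-1}+g^k$, and $p=n$. It is covered provided one also restarts whenever this value is undefined or violates (2). The same applies to any other conjugate gradient formula.

Put $\ell_k=\|u^{k+1}-u^k\|$ and $\sigma(i,j)=\sum_{i\le k<j}\ell_k$. Fix any numbers $0<a<b$. The step is chosen so that

$$a\,\ell_k^2\le J(u^k)-J(u^{k+1})\le b\,\ell_k^2.\tag{3}$$

The right inequality forces a short step to end at almost the height at which it began. In a narrow cleft it must therefore cross the bottom and climb the opposite wall.

Such a step exists. Indeed, the decrease divided by $\ell^2$ is continuous in the step length $\ell$, tends to $+\infty$ as $\ell\to0$, and is at most $\Delta/\ell^2$. At a restart the decrease is at least $\|g^k\|\ell_k-L\ell_k^2/2$, so

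$$\ell_k\ge \frac{\|g^k\|}{b+L/2}.\tag{4}$$

Following Goldstein [10], we call $u$ *$(\delta,\nu)$-critical* if the convex hull of $\{J'(z): z\in M(u^0),\ \|z-u\|\le\delta\}$ contains a vector of norm at most $\nu$.

## 2. THREE LEMMAS

Fix $\delta>0$ and $0<\nu\le G$, and put

$$\theta=\frac\nu G,\qquad m=\lfloor\theta^{-2}\rfloor,\qquad d=\min\{n,m\},\qquad \tau=\frac{(m+1)\theta^2-1}{2m},\qquad \lambda=\frac2{\tau\theta^2},$$

$$r=\min\Big\{\delta,\ \frac{G}{(2b+\rho)\lambda}\Big\},\qquad Q=2+2\lambda\ln\Big(1+\frac{r(b+L/2)}{\nu}\Big).$$

Since $m\theta^2\le1<(m+1)\theta^2$, we have $0<\tau\le\theta^2/2$ and $\lambda\ge1$. Only $Q$ depends on $L$.

**LEMMA 1.** *There are no unit vectors $e,v_1,\dots,v_{d+1}$ in $E^n$ such that $\langle v_i,e\rangle\ge\theta$ for all $i$ and $\langle v_i,v_j\rangle\le\tau$ for all $i\ne j$.*

We say that real numbers $t_0<\dots<t_s$ form a *chain of order $s$* if $t_s-t_i\le(t_i-t_{i-1})/\lambda$ for $i=1,\dots,s$.

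**LEMMA 2.** *Let $T$ be a set of real numbers of diameter at most $r$, any two of which differ by at least $\nu/(b+L/2)$. If $T$ contains no chain of order $s\ge1$, then $|T|\le Q^{s-1}$.*

**LEMMA 3.** *Assume (A) and (1)–(3). Let $i\le j$ be restarts with $\sigma(i,j)\le r$, and suppose that $u^i$ is not $(\delta,\nu)$-critical. Then*

*(a) the interval $[i,j]$ contains at most $Q^{d-1}$ restarts;*

*(b) $J(u^i)-J(u^j)\ge a\theta^3\sigma(i,j)^2/(6p)$.*

## 3. THE RATE OF CONVERGENCE AND ITS SHARPNESS

**THEOREM 1.** *Under (A), every sequence satisfying (1)–(3) contains a $(\delta,\nu)$-critical point $u^k$ with*

$$k\le N=p\Big(1+\frac{24p\Delta}{a\theta^3r^2}\Big)Q^{d-1}.$$

*In particular, for $L\ge3$ we have $N\le C(\ln L)^{d-1}$, where $C$ depends only on $a,b,p,G,\rho,\Delta,\delta,\nu$.*

For the convex case we assume:

**(B)** $J$ is convex and differentiable, $J'$ is $L$-Lipschitz on $E^n$, $\|J'\|\le G$ on $M(u^0)$, and $M(u^0)$ lies within distance $R$ of a minimum point $u^*$.

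**THEOREM 2.** *Assume (B), $L\ge3$ and $0<\varepsilon\le GR$, and put $\Theta=(GR/\varepsilon)^2$. Every sequence satisfying (1)–(3) reaches $J(u^k)-J^*\le\varepsilon$ after at most*

$$C(\ln L)^{\min\{n,\lfloor\Theta\rfloor\}-1}$$

*iterations, where $C$ depends only on $a,b,p,G,R,\varepsilon$. For $p=1$ the classical order is also retained:*

$$J(u^k)-J^*\le\frac{(b+L/2)(R^2+GR/a)}{2k},\qquad k\ge1.\tag{5}$$

For the lower bound, assume (B) and consider sequences $u^{k+1}=u^k-\alpha_kg^k$ with $\alpha_k>0$. Let $\bar\alpha_k$ be the least $\alpha\ge0$ such that

$$\langle J'(u^k-\alpha g^k),g^k\rangle\le\frac{\varepsilon^2}{2R^2}.$$

It does not exceed the exact line-search step. For $0<\zeta\le1$, call the sequence *$\zeta$-admissible* if for each $k$

$$J(u^{k+1})\le J(u^k),\qquad\text{and}\qquad \alpha_k\ge\zeta\bar\alpha_k\ \text{ whenever }\ \ell_k\le\sqrt{GR/L}.\tag{6}$$

The exact line search and every monotone overstepping rule, in particular that of [1], satisfy (6) with $\zeta=1$. So does rule (3) for large $L$, because convexity and (3) give $\langle g^{k+1},g^k\rangle\le bG\ell_k$.

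**THEOREM 3.** *Let $G,R,L,\varepsilon>0$, $0<\zeta\le1$ and $\Theta=(GR/\varepsilon)^2$. Suppose that*

$$\kappa=3(\zeta^2\Theta)^{-1/6}\le\frac18,\qquad h=\Big\lfloor\frac{\ln(LR/G)}{2\ln\Theta}\Big\rfloor-2\ge1,$$

*and put*

$$D=\lfloor(1-7\kappa)\Theta\rfloor,\qquad K=\sum_{i=1}^{D}\binom hi.$$

*There are a function $J$ on $E^{K+2}$ and a point $u^0$ satisfying (B) such that every $\zeta$-admissible sequence has $J(u^k)-J^*>\varepsilon$ for all $k\le K$.*

For $h\ge D$ we have $K\ge\binom hD\ge(h/D)^D$. Theorems 2 and 3 therefore give the following.

**COROLLARY.** *Fix $G,R,\varepsilon,\zeta$ with $\kappa\le1/8$. Let $N(L)$ be the least number of iterations in which, for every problem satisfying (B) in any dimension, some $\zeta$-admissible sequence reaches accuracy $\varepsilon$. There are $C_1,C_2>0$ such that for all large $L$*

$$C_1(\ln L)^{\lfloor\Theta-21\zeta^{-1/3}\Theta^{5/6}\rfloor}\le N(L)\le C_2(\ln L)^{\lfloor\Theta\rfloor-1}.$$

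For fixed $\zeta$, the ratio of the two exponents tends to $1$ as $\Theta\to\infty$. The lower bound does not cover directions with $\beta_k>0$, nor rules that take arbitrarily small fractions of the exact step. Whether the latter can lower the exponent is left open.

## 4. PROOFS OF THE LEMMAS AND THEOREMS

### 4.1 Proof of Lemma 1

This is a standard packing argument. Suppose that such vectors exist. If $d=m$, then

$$(m+1)^2\theta^2\le\Big\|\sum_i v_i\Big\|^2\le(m+1)(1+m\tau).$$

This gives $2m\tau\le m\tau$, which is false.

If $d=n$, the $v_i$ are linearly dependent. All products $\langle v_i,e\rangle$ are positive, so a dependence has coefficients of both signs. Hence

$$w=\sum_{i\in I}c_iv_i=\sum_{i\in I'}c_iv_i$$

for some disjoint nonempty sets $I,I'$ and positive $c_i$. Let $c,c'$ be the sums of the coefficients over $I,I'$. Then $\theta^2cc'\le\langle w,e\rangle^2\le\|w\|^2\le\tau cc'$, contrary to $\tau<\theta^2$. ∎

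### 4.2 Proof of Lemma 2

Any two distinct numbers form a chain of order 1, which settles the case $s=1$. Let $s>1$, $t_0=\min T$ and $x_i=(1+1/\lambda)^i\,\nu/(b+L/2)$.

The set $T\setminus\{t_0\}$ is covered by the intervals $[t_0+x_i,\,t_0+x_{i+1})$ with $i\ge0$ and $x_i\le r$. There are at most $Q-1$ of them, because $\ln(1+1/\lambda)\ge1/(2\lambda)$.

Suppose that points $t_1<\dots<t_s$ of $T$ in one such interval form a chain of order $s-1$. Then $t_s-t_1\le x_i/\lambda\le(t_1-t_0)/\lambda$, so $t_0,\dots,t_s$ is a chain of order $s$. This is excluded. By induction each interval contains at most $Q^{s-2}$ points of $T$, and $|T|\le1+(Q-1)Q^{s-2}\le Q^{s-1}$. ∎

### 4.3 Proof of Lemma 3

The points $u^i,\dots,u^j$ lie in $M(u^0)$ within distance $\delta$ of $u^i$. So the shortest vector in the convex hull of $g^i,\dots,g^j$ has norm greater than $\nu$. Hence there is a unit vector $e$ with $\langle-g^k,e\rangle\ge\nu$ for $i\le k\le j$.

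For $i\le k_1\le k_2\le j$, let $\mathcal C(k_1,k_2)$ be the cone of vectors $w=-\sum_{k=k_1}^{k_2}c_kg^k$ with $c_k\ge0$. For such a vector,

$$\|w\|\ge\langle w,e\rangle\ge\nu\sum c_k\ge\theta\|w\|.\tag{7}$$

If $k_1$ is a restart, then (2) shows that $S^k\in\mathcal C(k_1,k)$ for $k_1\le k\le j$. Consequently $u^{k_2}-u^{k_1}\in\mathcal C(k_1,k_2)$. Since $i$ is a restart, (7) applies to each step, and summing gives

$$\|u^{k_2}-u^{k_1}\|\ge\theta\,\sigma(k_1,k_2).\tag{8}$$

Now let $i\le k_1\le k_2\le k\le k_3\le j$. Weak convexity and the right inequality of (3) give

$$\langle g^k,u^{k_1}-u^k\rangle\le J(u^{k_1})-J(u^k)+\frac\rho2\|u^{k_1}-u^k\|^2\le\Big(b+\frac\rho2\Big)\sigma(k_1,k_3)^2\le\frac{G\,\sigma(k_1,k_3)}{2\lambda}.$$

Also $\langle g^k,u^k-u^{k_2}\rangle\le G\sigma(k_2,k_3)$. Add these two inequalities, multiply by $c_k$ and sum over $k$. Using (7), we obtain for every $w\in\mathcal C(k_2,k_3)$

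$$\langle w,u^{k_2}-u^{k_1}\rangle\le\frac{\|w\|}{\theta}\Big(\frac{\sigma(k_1,k_3)}{2\lambda}+\sigma(k_2,k_3)\Big).\tag{9}$$

Thus a short piece of the path makes an almost right or an obtuse angle with a much longer piece preceding it.

*(a)* Let $T$ consist of the numbers $\sigma(i,k)$, where $k$ runs over the restarts in $[i,j]$. By (4), its points differ by at least $\nu/(b+L/2)$. By Lemma 2 it suffices to exclude a chain of order $d$.

Suppose that restarts $j_0<\dots<j_d$ give such a chain, and put $\sigma_t=\sigma(j_{t-1},j_t)$. For $1\le t\le d$, let $v_t$ be the unit vector along $u^{j_t}-u^{j_{t-1}}$. Let $v_{d+1}$ be the unit vector along $-g^{j_d}$. By (7), $\langle v_t,e\rangle\ge\theta$ for all $t$.

For $t<t'$ we have $v_{t'}\in\mathcal C(j_t,j_d)$, $\sigma(j_t,j_d)\le\sigma_t/\lambda$ and $\sigma(j_{t-1},j_d)\le2\sigma_t$. Hence (8) and (9) give

$$\langle v_{t'},v_t\rangle\le\frac{2\sigma_t/(\lambda\theta)}{\theta\sigma_t}=\tau.$$

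This contradicts Lemma 1.

*(b)* Let $i=i_0<\dots<i_s=j$ be all the restarts in $[i,j]$. Put $\sigma=\sigma(i,j)$, $w_t=u^{i_t}-u^{i_{t-1}}$, and now $\sigma_t=\sigma(i_{t-1},i_t)$. By (8) and (9),

$$\theta^2\sigma^2\le\|u^j-u^i\|^2=\sum_t\Big(\|w_t\|^2+2\langle w_t,u^{i_{t-1}}-u^i\rangle\Big)\le\frac3\theta\sum_t\sigma_t^2+\frac{\sigma^2}{\lambda\theta}.$$

Since $1/(\lambda\theta)\le\theta^2/2$, it follows that $\sum_t\sigma_t^2\ge\theta^3\sigma^2/6$. Each $\sigma_t$ is a sum of at most $p$ step lengths, so by (3)

$$\sum_t\sigma_t^2\le p\sum_{i\le k<j}\ell_k^2\le\frac pa\big(J(u^i)-J(u^j)\big).\qquad∎$$

### 4.4 Proof of Theorem 1

Suppose that no iterate with index at most $N$ is $(\delta,\nu)$-critical. In particular, the process does not stop at any of these indices.

Divide $0,\dots,\lfloor N\rfloor$ into blocks as follows. The first block begins at $0$. If a block begins at $i$, the next begins at the first restart $i'\le N$ with $\sigma(i,i')>r$, if there is one. By Lemma 3(a), each block contains at most $Q^{d-1}$ restarts, and hence at most $pQ^{d-1}$ indices.

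Consider a block $[i,i')$ other than the last, and let $j$ be its last restart. If $\sigma(i,j)\ge r/2$, Lemma 3(b) gives

$$J(u^i)-J(u^{i'})\ge\frac{a\theta^3r^2}{24p}.$$

Otherwise $\sigma(j,i')>r/2$ and $i'-j\le p$, so (3) gives the larger decrease $ar^2/(4p)$.

There are therefore at most $1+24p\Delta/(a\theta^3r^2)$ blocks. This yields $\lfloor N\rfloor+1\le N$, a contradiction. The last assertion follows from the definition of $Q$ and from $d\le m$. ∎

### 4.5 Proof of Theorem 2

Assumption (A) holds with $\rho=0$ and $\Delta=GR$. Choose $\nu<\varepsilon/R$ so close to $\varepsilon/R$ that $\lfloor G^2/\nu^2\rfloor=\lfloor\Theta\rfloor$, and put $\delta=(\varepsilon-\nu R)/(2G)$.

If $u,z\in M(u^0)$ and $\|z-u\|\le\delta$, then convexity gives

$$J^*\ge J(z)+\langle J'(z),u^*-z\rangle\ge J(u)-2G\delta+\langle J'(z),u^*-u\rangle.$$

Taking a convex combination over $z$, we see that a $(\delta,\nu)$-critical iterate satisfies $J(u)-J^*\le2G\delta+\nu R=\varepsilon$. Theorem 1 now gives the first assertion.

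For $p=1$ we have

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-2\alpha_k\big(J(u^k)-J^*\big)+\ell_k^2.$$

Here $\alpha_k\ge1/(b+L/2)$ by (4), and $\sum\ell_k^2\le GR/a$ by (3). Summing and using the monotonicity of $J(u^k)$ proves (5). ∎

### 4.6 Proof of Theorem 3

We smooth a maximum of convex pieces which, as in the lower bounds of [9], reveals one new coordinate at each step. A binary tree prescribes the scale of every step, so that almost every long step is followed by a return to the smallest scale.

**Constants.** Put

$$\mu=(1-\kappa)^4\Theta-\frac1\kappa,\qquad c=\frac2{\kappa^2},\qquad q=\frac{16}{\kappa^3\zeta}=\frac{16}{27}\sqrt\Theta,\qquad \omega=\frac1K.$$

Since $\kappa^2\Theta\ge1$, we have $\mu\ge(1-5\kappa)\Theta\ge3\Theta/8$. Hence $\mu\ge q^2$ and $D\le(1-2\kappa)\mu$.

For $0\le t\le D$ let $\Gamma_t=(1-\kappa-t/\mu)^{-1}$. The identity $\Gamma_{t+1}-\Gamma_t=\Gamma_t\Gamma_{t+1}/\mu$ gives

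$$1+\kappa+\frac1\mu\sum_{t'<t}\Gamma_{t'}^2\le\Gamma_t\le\frac1\kappa.\tag{10}$$

The statement is invariant under rescaling of $u$ and of $J$, which preserves $\Theta$ and $LR/G$. We may therefore assume

$$G^2=\mu+\frac1\kappa,\qquad L=4KG^2.$$

Then $\varepsilon=(1-\kappa)^2R$. Put $A=(1-\kappa)R$ and $Z=\sqrt{GR/L}$. By the definition of $h$, we have $\sqrt{LR/G}\ge\Theta^{h+2}$. Since $K\le2^h$ and each of $2q$, $8c$, $G^2$ is at most $\Theta$, it follows that

$$2cGq^h\le\frac{\Theta^{h+2}}{4KG}\le Z\le R\,\Theta^{-3}.\tag{11}$$

**The tree.** Let $T(D,h)$ be empty if $D=0$ or $h=0$. Otherwise it consists of a root of weight $q^h$, a left subtree $T(D,h-1)$ and a right subtree $T(D-1,h-1)$. By Pascal's identity it has $K$ nodes.

Number the nodes $0,\dots,K-1$ in postorder: left subtree, right subtree, root. Let $w_i$ be the weight of node $i$ and $\pi(i)$ its parent, with $\pi(K-1)=K$. The subtree of a node $j$ is an interval of integers ending at $j$. Its total weight is at most $2w_j$, because $q\ge4$.

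The *rank* of a node is the number of right turns on the path from the root to it. It is at most $D-1$. Put $\gamma_i=\Gamma_t$ if node $i$ has rank $t$, and

$$P_k=\{i:\ i<k\le\pi(i)\},\qquad 0\le k\le K.$$

The set $P_{k+1}$ arises from $P_k$ by deleting the children of $k$ and adding $k$. The set $P_{k+1}\setminus\{k\}$ consists of the left children of those ancestors of $k$ at which the path to $k$ turns right. So it contains exactly one node of each rank smaller than that of $k$.

**The function.** Write $u=(s,y_0,\dots,y_K)$ and use the Euclidean norm $\|u\|^2=s^2+\mu\sum y_i^2$. Let $u^0=0$ and $u^*=(A,0,\dots,0)$. Define

$$\chi_i(t)=\max\{t/2,\ \gamma_i(t-w_i)\},\qquad \psi_j=\sum_{i\in P_j}\chi_i(y_i),$$

$$H_j=A-1-s+\psi_j-\mu y_j-j\omega,\qquad F=\max\big\{H_0,\dots,H_K,\ (1-\kappa)\|u-u^*\|\big\}.$$

Say that a vector has *type $j$* if

* its $s$-coordinate and its $y_j$-coordinate equal $-1$;
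* for $i\in P_j$ its $y_i$-coordinate is $c_i/\mu$, with $1/2\le c_i\le\gamma_i$;
* its other coordinates vanish.

Every subgradient of $H_j$ has type $j$, and $c_i=1/2$ at points where $y_i<w_i$. By (10), a vector of type $j$ has squared norm $1+\mu+\sum c_i^2/\mu\le G^2$. So all the pieces of $F$ are convex and $G$-Lipschitz.

Let $J(u)=\min_v\{F(v)+\frac L2\|v-u\|^2\}$ be the Moreau envelope, and let $\hat u$ be the minimizing point. It is known [12, Theorem 2.26] that $J$ is convex and differentiable with $J'(u)=L(u-\hat u)\in\partial F(\hat u)$, and monotonicity of $\partial F$ makes $J'$ $L$-Lipschitz. It follows that

$$\|J'\|\le G,\qquad \|\hat u-u\|\le G/L,\qquad F-\omega/8\le J\le F.$$

Each piece of $F$ changes by at most $\omega/4$ between $u$ and $\hat u$. Therefore:

(∗) *$J'(u)$ is a convex combination of subgradients at $\hat u$ of pieces whose value at $u$ exceeds $F(u)-\omega$.*

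We have $J^*=J(u^*)=0$. For $\|u\|\le Z$, the last piece of $F$ is at most $\varepsilon+Z$, while

$$H_0(u)\ge A-1-GZ\ge\varepsilon+Z+1.$$

Here we used $A-\varepsilon=\kappa A\ge4GZ$ and $Z\ge1$, which follow from (11). So in this ball $J>\varepsilon$, and the last piece plays no part in (∗).

Moreover $F(0)=A-1$, so $F\le A$ on $M(u^0)$. This set therefore lies within distance $R$ of $u^*$, and (B) holds.

**The trajectory.** Take a $\zeta$-admissible sequence. We prove by induction on $k\le K$ that

$$\tfrac34\zeta w_i\le\alpha_i\le cw_i\quad(i<k),\qquad g^i\text{ has type }i\quad(i\le k),\qquad F(u^k)=H_k(u^k).\tag{12}$$

This will finish the proof, since it gives $\|u^k\|\le cG\sum w_i\le2cGq^h\le Z$.

At $u^0$ we have $H_j=H_0-j\omega$, so (12) holds for $k=0$ by (∗). Assume (12) for some $k<K$. Put $u(\alpha)=u^k-\alpha g^k$. At this point $y_k=\alpha$, and $y_i=0$ for $i>k$.

*Step 1: estimates for $0\le\alpha\le cw_k$.* For these $\alpha$ we have $\|u(\alpha)\|\le Z$. A coordinate $y_i$ with $i<k$ was set to $\alpha_i$ at step $i$. Afterwards it changes only at steps $t$ with $i<t\le\pi(i)$. These steps lie in the subtree of $\pi(i)$, and together they lower it by at most

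$$\frac{c}{\kappa\mu}\cdot2qw_i=\frac{\zeta q^2}{4\mu}\,w_i\le\frac{\zeta w_i}4.$$

Thus $\zeta w_i/2\le y_i\le cw_i$ for $i<k$. Since $\chi_i(t)\le t/\kappa$ for $t\ge0$, we obtain for every $j\le k$

$$\sum_{\pi(i)=j}\chi_i(y_i)\le\frac{2cw_j}{\kappa q}=\frac{\zeta w_j}4,\qquad\text{and so}\qquad \psi_{j+1}-\psi_j\ge\frac{y_j}2-\frac{\zeta w_j}4.\tag{13}$$

In particular $\psi_0\le\dots\le\psi_k$. Consequently, at $u(\alpha)$,

$$H_{k+1}-H_j\ge\frac\alpha2-\frac{\zeta w_k}4+\mu y_j-1\qquad(j\le k).\tag{14}$$

*Step 2: the step is not too long.* Each $\chi_i$ is $\gamma_i$-Lipschitz. Using this, (13) at $u^k$, and (10), we get

$$\begin{aligned}H_{k+1}(u^{k+1})-H_k(u^k)&\ge-\alpha_k-\frac{\alpha_k}{\mu}\sum_{i\in P_{k+1}\setminus\{k\}}\gamma_i^2+\gamma_k(\alpha_k-w_k)-\frac{w_k}4-\omega\\&\ge\kappa\alpha_k-\frac{w_k}\kappa-\frac{w_k}4-1.\end{aligned}$$

The left side is at most $F(u^{k+1})-F(u^k)$. This is at most $\omega/8$, because $J$ does not increase. Hence $\kappa\alpha_k\le2w_k/\kappa$, that is, $\alpha_k\le cw_k$. In particular $\ell_k\le Z$, so (6) gives $\alpha_k\ge\zeta\bar\alpha_k$.

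*Step 3: the step is not too short.* Let $0\le\alpha<\frac34w_k$. If $j\in P_k$, then $k$ lies in the subtree of $\pi(j)$, so $w_k\le qw_j$. Then (14) gives

$$H_{k+1}-H_j\ge\zeta w_j\Big(\frac\mu2-\frac q4\Big)-1\ge1.$$

So only pieces $H_j$ with $j\notin P_k$ occur in (∗) at $u(\alpha)$. At the corresponding point $\hat u$, the coordinate $y_k$ is at most $\alpha+1<w_k$.

Take a subgradient of such a piece at $\hat u$ and form its inner product with $g^k$. The $s$-coordinate contributes $1$. The only possible negative contribution comes from the coordinate $y_k$, when $k\in P_j$, and it equals $-1/2$. Therefore

$$\langle J'(u(\alpha)),g^k\rangle\ge\frac12>\frac{\varepsilon^2}{2R^2}.$$

It follows that $\bar\alpha_k\ge\frac34w_k$, and so $\alpha_k\ge\frac34\zeta w_k$.

*Step 4: the new gradient.* At $u^{k+1}$, inequality (14) now gives $H_{k+1}-H_j\ge\mu\zeta w_j/2-1\ge1$ for all $j\le k$.

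For $j>k+1$ we have $P_j\cap[0,k]\subset P_{k+1}$. All the values $\chi_i(y_i)$ are nonnegative, and they vanish for $i>k$. Hence $\psi_j\le\psi_{k+1}$ and $H_j\le H_{k+1}-\omega$.

Thus $F(u^{k+1})=H_{k+1}(u^{k+1})$, and $g^{k+1}$ has type $k+1$ by (∗). This proves (12) for $k+1$. ∎

## 5. EXAMPLES

**Example 1. A plane cleft.** This is a smooth version of the function studied in [3]. Let $\varphi(t)=Lt^2/2$ for $|t|\le1/L$ and $\varphi(t)=|t|-1/(2L)$ otherwise. For a fixed $0<\eta<1$ and $L\ge4$, put

$$J(s,v)=\eta\varphi(s)+\varphi(v),\qquad u^0=(1,\eta/L),\qquad \varepsilon=\eta/4.$$

Then (B) holds with $G=R=2$, and $J-J^*>\varepsilon$ as long as $s\ge1/2$. For steepest descent the number of iterations is as follows.

| Step rule | Iterations to reach accuracy $\varepsilon$ |
|---|---|
| Exact line search | at least $L/(4\eta)$ |
| Overstep, with an Armijo constant at least $\eta^2$ | at least $\eta^3L/8$ |
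| Rule (3) | $O(\ln L)$ |

The last row is Theorem 2 with $n=2$. For the first row, the iterates are $(1-2k\eta/L,\ (-1)^k\eta/L)$ while $s\ge1/2$, since consecutive gradients at these points are orthogonal.

For the second row, the overstep condition $\langle g^{k+1},g^k\rangle\le0$ keeps $|\varphi'(v_k)|\ge\eta^2$ while $s_k\ge1/2$. The Armijo condition gives

$$\varphi(v_{k+1})\le\varphi(v_k)+\eta^2\alpha_k\big(1-\eta^2-\varphi'(v_k)^2\big).$$

Put $V=2/(\eta^4L)$. If $|v_k|\ge1/L$, this inequality yields $|v_{k+1}|\le|v_k|$ and $\alpha_k\le2|v_k|$. If $|v_k|<1/L$, its left side is at least $\eta^2\alpha_k-3/(2L)$, which yields $\alpha_k\le V$ and $|v_{k+1}|\le V$. By induction $\alpha_k\le2V$, so $s$ falls by at most $4/(\eta^3L)$ at each step.

Passing the line minimum is therefore not enough by itself. The gain comes from returning almost to the starting height.

**Example 2. A smoothed maximum.** The nonsmooth test function in [1] is a maximum of smooth functions. Let $f_1,\dots,f_l$ be twice continuously differentiable, with $\|f_i'\|\le G$, $\|f_i''\|\le\rho$, and $\max_i f_i$ bounded below. For $t\ge3$ put

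$$J=\frac1t\ln\sum_i e^{tf_i}.$$

This function differs from $\max_i f_i$ by at most $(\ln l)/t$, and its Hessian lies between $-\rho I$ and $(\rho+tG^2)I$. So (A) holds with $L=\rho+tG^2$ and with $G,\rho,\Delta$ independent of $t$. By Theorem 1, for fixed $\delta$ and $\nu\le G$, the method (1)–(3) reaches a $(\delta,\nu)$-critical point of $J$ in $O\big((\ln t)^{\min\{n,\lfloor G^2/\nu^2\rfloor\}-1}\big)$ iterations.
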